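# WHEN INFINITELY MANY JUDGE OUTPUTS SUSTAIN SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of self-improvement, a deterministic judge screens revisions, accepted harmful revisions are copied into the proposal pool, and expected losses exceed expected gains. With finitely many judge outputs, lasting improvement is known to require an output that no harmful proposal produces. We determine how far this impossibility extends. We allow countably many outputs, all produced by harmful proposals, and acceptance rules that know the pool and the model parameters. We prove a necessary and sufficient condition for drift to be eventually positive with a divergent normalized sum. It yields an explicit critical weight of the initial pool, measured in copies. Improvement can be sustained below this weight and cannot above it, so stronger reinforcement helps. Even a judge with the same initial output law on beneficial and harmful proposals can drive utility to one, provided that law has infinite support. No rule maintains linear growth of cumulative normalized drift. For such an uninformative judge with Zipf exponent $\zeta>1$, the best growth that can be maintained over all large horizons $T$ has order $T/(\log T)^{\zeta-1}$, and we find the exact constant.

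## 1 INTRODUCTION

A self-improvement loop keeps the revisions that its judge approves, and those revisions influence what is proposed next. Anonymous (2026) captures this feedback with an urn in which each accepted harmful template is copied. Theorem 2 of that paper gives a general limit. Suppose expected losses exceed expected gains, the judge has finitely many outputs, and every output can come from a harmful proposal. Then any rule that revises forever accumulates infinite normalized negative drift.

The finite output space is listed there as an assumption of the model. It excludes judges that return a rationale or a free-form label. Since the proof uses a relative-entropy potential, one might expect the theorem to survive whenever the two output laws have finite divergence. It can fail when that divergence is zero.

We find the exact range of the impossibility for countably many outputs (Thm. 1). The deciding quantity is a sum of likelihood ratios that is *not* weighted by the probabilities of the outputs. Its logarithmic growth rate gives a critical weight $N_c$ for the initial pool (Cor. 1). Below $N_c$, one explicit rule sustains improvement. Above $N_c$, no rule does. A lighter initial pool means that each copy has more influence, so it is weak reinforcement that ends improvement.

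The mechanism depends on determinism. Copies keep their outputs, so accepted harmful templates crowd out the harmful templates behind every uncopied output. Those outputs then become evidence of improvement, even if they initially carried none. With infinitely many outputs, this supply need not run out.

We also bound how fast improvement can continue (Tab. 1). Maintaining a linear rate does require an exclusive output (Thm. 2). For power-law tails, we prove matching upper and lower bounds with the exact constant (Thm. 3). In an example with finite $N_c$, the growth exponent tends to $1/3$ as the weight increases to $N_c$, and growth is impossible beyond it (Prop. 1).

Table 1: Best growth of cumulative normalized drift that a rule can maintain over all large horizons $T$. Only the first row has an output exclusive to beneficial proposals.

| Judge | Growth | Result |
|---|---|---|
| Exclusive output | linear | Anonymous (2026) |
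| Uninformative, Zipf exponent $\zeta>1$ | order $T/(\log T)^{\zeta-1}$ | Thm. 3 |
| Example 1, pool weight $N<N_c$ | exponent $N_c/(N_c+2N)$ | Prop. 1 |
| $N>N_c$, including every finite-output judge | cannot tend to $+\infty$ | Cor. 1 |

**Related work.** The closest work is Anonymous (2026), from which we take the model and the idea of restoring positive drift by dilution. Our Eq. (10) is a pathwise counterpart of its potential identity. Other recent analyses of acceptance rules concern evaluation noise and statistical guarantees (Hu and Tang, 2026; Hamm and Zhang, 2026). When everything is accepted, our pool is the urn of Blackwell and MacQueen (1973). Controlled urns with finitely many types appear in bandit problems (Shah et al., 2018; Zhou et al., 2021; Nadkarni et al., 2024). We adapt the exponential clocks of Athreya and Karlin (1968) and Rubin (see Davis, 1990) to history-dependent acceptance. The rate analysis uses the missing mass of infinite occupancy schemes (Karlin, 1967; Gnedin et al., 2007; Ben-Hamou et al., 2017), and the rate-optimal rule resembles novelty search (Lehman and Stanley, 2011).

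## 2 Self-Reinforcement with Countably Many Outputs

### 2.1 MODEL

Utility starts at $x_0\in(0,1)$. Put $s(x)=x(1-x)$, and fix $g,h,p\in(0,1)$ and $\omega\in(0,1]$. Independently in each round, the proposal is null with probability $1-\omega$, beneficial with probability $\omega p$, and harmful with probability $\beta=\omega(1-p)$. Accepting a beneficial proposal adds $gs(x_t)$ to utility, and accepting a harmful one subtracts $hs(x_t)$. Throughout,

$$R=\frac{pg}{(1-p)h}<1 .$$

The judge's outputs $j$ form a finite or countably infinite set. Beneficial proposals have a fixed output law $\nu$. The harmful pool gives output $j$ initial weight $w_j=N\mu_j$, where $N>0$ and $\mu$ is a probability law with **$\mu_j>0$ for every $j$**. Write $n_{j,t}$ for the current weights and $n_t$ for their sum. A harmful proposal has output $j$ with probability $q_{j,t}=n_{j,t}/n_t$. If it is accepted, a copy adds one to $n_{j,t}$. Nothing else changes the pool.

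Finitely many outputs with integer $w_j$ give the model of Anonymous (2026, Sec. 3). Fractional weights are unavoidable for infinitely many outputs, because the total weight is finite. They describe a base generator with full support, and $1/N$ is the weight of one copy relative to that generator.

A rule accepts output $j$ with probability $\pi_{t,j}$. This probability may depend on the parameters and the past, including the pool. The rule sees nothing else about the current proposal. Let $D_t$ be the drift, meaning the conditional expected change in utility, and define

$$a_t=\sum_j\nu_j\pi_{t,j},\qquad b_t=\sum_jq_{j,t}\pi_{t,j},\qquad \gamma_t=\frac{D_t}{h\,s(x_t)}=\beta(Ra_t-b_t). \tag{1}$$

The cumulative normalized drift is $\Gamma_T=\sum_{t<T}\gamma_t$. A perfect judge would give $\Gamma_T=\beta RT$. Let $M_\infty$ count all accepted nonnull revisions.

**Definition 1** (Sustained improvement)**.** A rule *sustains improvement* if, almost surely, $D_t>0$ for all large $t$ and $\Gamma_T\to\infty$.

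### 2.2 THE EXACT CRITERION

Suppose output $j$ has been copied $k$ times and is the only output accepted. Measured in units of one loss, the expected gain before its next copy is $Rn_t\,y_{j,k}$, where

$$y_{j,k}=\frac{\nu_j}{w_j+k},\qquad k=0,1,\ldots$$

We call $y_{j,k}$ a *yield*. Each yield can be collected once. With independent mean-one exponential variables $E_{j,k}$, set

$$Z(v)=\sum_{(j,k):\,y_{j,k}\ge1/v}y_{j,k}E_{j,k}\in[0,\infty].$$

For $r\in(0,1)$, consider the condition

$$\liminf_{v\to\infty}\,\{rZ(v)-\log v\}>-\infty. \tag{$S_r$}$$

It is unaffected by finitely many $E_{j,k}$, so its probability is zero or one. We say that it fails or holds accordingly.

**Definition 2** (Balancing rule)**.** Fix $r\in(0,R]$ and put $\xi_t=(1+n_t)^{-1/4}$. Outside a dilution phase, look for the first output $j$ with $r\nu_j\ge2q_{j,t}$.

- If there is one, accept it always. Accept all other outputs with the common probability that makes $ra_t=(1+\xi_t)b_t$.
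- If there is none, start a *dilution phase*: accept everything until the pool weight has at least doubled.

The common probability exists. The quantity $ra_t-(1+\xi_t)b_t$ is affine in it, positive at zero, and negative at one.

**Theorem 1** (Exact criterion for sustained improvement)**.**

*(a) If $(S_R)$ holds, the balancing rule with $r=R$ sustains improvement.*

*(b) If $(S_R)$ fails, then under every rule, almost surely, either $M_\infty<\infty$ and $\Gamma_T$ converges, or*

$$\sum_{t\ge0}\frac{(D_t)_-}{n_ts(x_t)}=\infty\qquad\text{and}\qquad\liminf_{T\to\infty}\Gamma_T=-\infty. \tag{2}$$

*Proof sketch.* We run all rules on the same exponential clocks. Up to a bounded error, $\sum_{t<T}\gamma_t/n_t$ equals $R$ times the collected yield, minus $\log n_T$. No rule collects more than $Z(n_T)+O(1)$, which gives (b). The balancing rule dilutes only after collecting $Z(Rn_T/2)$. Each dilution phase costs a fixed amount, so under $(S_R)$ there are finitely many phases. App. A and B give the full proof.

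### 2.3 CRITICAL POOL WEIGHT

Let $L_j=\nu_j/\mu_j$ be the initial likelihood ratios, and define

$$\Lambda(v)=\sum_{j:\,L_j\ge1/v}L_j,\qquad \mathcal L=\liminf_{v\to\infty}\frac{\Lambda(v)}{\log v},\qquad N_c=\frac{R}{1-R}\,\mathcal L\in[0,\infty]. \tag{3}$$

Also let $\mathcal H(v)=\sum_{j:\nu_j>0}\nu_j\log\min(v,1/\nu_j)$ be the truncated entropy of $\nu$.

**Corollary 1** (Threshold in the pool weight)**.** *Condition $(S_R)$ holds if $N<N_c$ and fails if $N>N_c$. If $\sum_jL_j^2<\infty$, then for every $N$, including $N=N_c$, it is equivalent to*

$$\liminf_{v\to\infty}\Big\{\frac RN\Lambda(v)-R\,\mathcal H(v)-(1-R)\log v\Big\}>-\infty. \tag{4}$$

Finitely many outputs give $N_c=0$, which recovers the pathwise statement in Theorem 2 of Anonymous (2026). That impossibility extends to every judge with $\mathcal L=0$, including some with $\sum_jL_j=\infty$.

**Example 1** (A finite threshold)**.** For $j\ge1$, take

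$$\mu_j=\frac1{j(j+1)},\qquad \nu_j=\frac4{j(j+1)(j+2)}.$$

Then $L_j=4/(j+2)$, $\Lambda(v)=4\log v+O(1)$, and $\mathcal H$ is bounded. Improvement can be sustained **if and only if $N\le 4R/(1-R)$**. The divergence $D_{\mathrm{KL}}(\nu\|\mu)\le\log(4/3)$ is the same on both sides of this threshold.

Positive drift alone does not force utility to converge to one. A slightly stronger condition does. Put

$$R_0=\frac{p\log(1+g)}{-(1-p)\log(1-h)}\in(0,R).$$

**Corollary 2** (Convergence to maximal utility)**.** *If $N<R_0\mathcal L/(1-R_0)$, the balancing rule with $r=R_0$ sustains improvement and $x_t\to1$ almost surely.*

**Uninformative judges.** Suppose $\nu=\mu$ has infinite support. Then $\mathcal L=\infty$, so Cor. 2 applies for every $N$ and every $R<1$. Initially, every rule has nonpositive drift. If the judge redrew its output from $\nu$ at each evaluation, then $a_t=b_t$ and the drift would stay nonpositive forever. Here deterministic outputs and copying are what make improvement possible.

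The same observation applies to tags. Extend any judge's output by a tag that has infinite support, is initially independent of the output and the proposal family, and is inherited by copies. Infinitely many outputs then share a positive likelihood ratio, so $\mathcal L=\infty$. A tag redrawn at each evaluation is merely randomization that the rule already has.

## 3 Rates of Sustained Improvement

Accepting only an exclusive output makes $\Gamma_T$ linear (Anonymous, 2026). Without one, that rate cannot be maintained.

**Theorem 2** (No lasting linear rate)**.** *In the model of Sec. 2.1, every rule satisfies $\liminf_{T\to\infty}\Gamma_T/T\le0$ almost surely.*

Finer rates depend on the function

$$m(u)=\sum_j\nu_je^{-w_ju}.$$

This is the expected beneficial mass of the outputs still uncopied when each clock has run for time $u$. The *novelty rule* with schedule $(\epsilon_t)$ always accepts an output that has never been copied. It accepts every other output with probability $\epsilon_t$.

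**Theorem 3** (Optimal rate for power-law tails)**.** *Suppose $\sup_jL_j<\infty$ and $m(u)\sim c\,u^{1/\zeta-1}$ as $u\to\infty$, where $c>0$ and $\zeta>1$. Let*

$$\kappa=\frac{(Rc)^\zeta}{\zeta}\Big(\frac{\zeta-1}{1-R}\Big)^{\zeta-1},\qquad \eta=\frac{(\zeta-1)\kappa}{1-R}. \tag{5}$$

*Every rule satisfies*

$$\liminf_{T\to\infty}\frac{(\log T)^{\zeta-1}}{\beta T}\,\Gamma_T\le\kappa\quad\text{almost surely.} \tag{6}$$

*The novelty rule with $\epsilon_t=\min\{1,\eta\log^{1-\zeta}(t+2)\}$ has $\gamma_t\sim\beta\kappa(\log t)^{1-\zeta}$ almost surely. It therefore sustains improvement, and its ratio in Eq. (6) converges to $\kappa$.*

*Proof sketch.* The clocks run for total time $\tau_T=\sum_{t<T}\beta/n_t$. A large pool slows them and preserves uncopied outputs, but building it requires harmful acceptances. Lem. 2 quantifies this tradeoff for every rule. Summation by parts reduces it to a one-variable maximization. The novelty rule attains the maximum by spending a fraction $1-1/\zeta$ of its gain on dilution. See App. C.

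**Example 2** (An uninformative Zipf judge)**.** Let $\nu_j=\mu_j\sim Aj^{-\zeta}$. Rescaling $j$ by $u^{1/\zeta}$ and using dominated convergence verifies the hypothesis, with

$$c=\int_0^\infty Az^{-\zeta}\exp(-NAz^{-\zeta})\,dz.$$

For $\nu_j=\mu_j=1/[j(j+1)]$, we get $\zeta=2$ and $c^2=\pi/(4N)$. The optimal rule then has

$$\Gamma_T\sim\frac{\pi R^2}{8N(1-R)}\cdot\frac{\beta T}{\log T}.$$

A judge with no initial information thus comes within a logarithmic factor of a perfect judge.

The transition in Example 1 is abrupt.

**Proposition 1** (Jump at the threshold)**.** *In Example 1, let $N<N_c=4R/(1-R)$ and $\theta_*=N_c/(N_c+2N)>1/3$.*

*(a) For $\theta\in(\theta_*,1)$, every rule has $\liminf_T\Gamma_T/T^\theta\le0$ almost surely.*

*(b) For $\theta\in(1/3,\theta_*)$, the novelty rule with $\epsilon_t=(t+1)^{\theta-1}$ has $\gamma_t\sim c_\theta t^{\theta-1}$ almost surely, for a constant $c_\theta>0$.*

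Thus some rule achieves growth faster than $T^{1/3}$ for every $N<N_c$. For $N>N_c$, no rule makes $\Gamma_T$ tend to infinity with positive probability.

## 4 Conclusion and Discussion

For countably many outputs, the absence of an exclusive output rules out a lasting linear rate, but it does not always rule out sustained improvement. Condition $(S_R)$ is the exact boundary, and away from criticality it reduces to comparing $N$ with $N_c$.

The results assume a fixed beneficial output law and copies that retain their outputs exactly. The rules know the parameters and the pool, and Def. 1 permits finitely many rounds of negative drift. The rate bounds concern growth maintained over all large horizons. They do not bound the gain at a single chosen horizon. We have not determined the growth exponent of Example 1 at $N=N_c$.

# A Common Clocks for All Acceptance Rules

All asymptotic statements below hold almost surely. The term $O(1)$ denotes a quantity bounded along the sample path, with a bound that may be random. Let $C_t$ indicate a copy in round $t$, and put $K_T=\sum_{t<T}C_t=n_T-N$.

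### A.1 Embedding the Rounds

For each output, define birth times

$$B_{j,k}=\sum_{i=0}^{k-1}\frac{E_{j,i}}{w_j+i},\qquad B_{j,0}=0.$$

Give output $j$ a clock reading $u_{j,t}$, starting at zero. We maintain the relation $n_{j,t}=w_j+k$ when $B_{j,k}\le u_{j,t}<B_{j,k+1}$.

In round $t$, set

$$\sigma_t=\frac{-\log(1-\beta b_t)}{n_tb_t},$$

with $\sigma_t=\beta/n_t$ if $b_t=0$. Convexity gives $\sigma_t\le c_\beta/n_t$, where $c_\beta=-\log(1-\beta)<\infty$.

Advance each clock $j$ at speed $\pi_{t,j}$ for duration $\sigma_t$, stopping early if a clock reaches its next birth time. If clock $j$ does so, the round is a harmful acceptance with output $j$. Otherwise, use independent randomness to draw the outcome from its conditional law given no copy. Let $\Delta_t\le\sigma_t$ be the elapsed duration. Let $\mathcal G_t$ contain the history and the durations before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

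By induction and memorylessness, given $\mathcal G_t$, the distances to the next births are independent exponentials with rates $n_{j,t}$. The total birth rate in round $t$ is $n_tb_t<\infty$. When $b_t>0$, a copy of $j$ therefore has probability

$$(1-e^{-n_tb_t\sigma_t})\frac{\pi_{t,j}n_{j,t}}{n_tb_t}=\beta\pi_{t,j}q_{j,t},$$

as the model requires. It suffices to prove our results for this construction.

The mean of a truncated exponential gives the first identity below. The variance bound follows because $\Delta_t=\sigma_t$ unless a copy occurs:

$$\mathbb E_t\Delta_t=\frac\beta{n_t},\qquad \operatorname{Var}(\Delta_t\mid\mathcal G_t)\le\mathbb E_t(\sigma_t-\Delta_t)^2\le c_\beta^2\frac{\beta b_t}{n_t^2}. \tag{7}$$

### A.2 Three Elementary Facts

A square-integrable martingale converges on the event that its predictable quadratic variation stays bounded. On the complementary event, its ratio to that variation tends to zero (Williams, 1991, Secs. 12.13–12.14). If $X_t\in[0,c]$ is $\mathcal G_{t+1}$-measurable, its conditional variance is at most $c\,\mathbb E_tX_t$. Hence

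$$\sum_{t<T}X_t=(1+o(1))\sum_{t<T}\mathbb E_tX_t+O(1). \tag{F1}$$

Next, $\mathbb E_tC_t=\beta b_t$, and each value of $n_t$ is used by at most one copy. For $\alpha>1$,

$$\mathbb E\sum_t\frac{\beta b_t}{n_t^\alpha}\le\sum_{k\ge0}(N+k)^{-\alpha}<\infty. \tag{F2}$$

Finally, suppose $f_0=0$ and $f_t\ge-c$ for all $t$. Since $n_t$ is nondecreasing,

$$\sum_{t<T}\frac{f_{t+1}-f_t}{n_t}=\frac{f_T}{n_{T-1}}+\sum_{t=1}^{T-1}f_t\Big(\frac1{n_{t-1}}-\frac1{n_t}\Big)\ge-\frac cN. \tag{F3}$$

### A.3 Collected Yield

Put $U_T=\sum_j\nu_ju_{j,T}$, $\hat\tau_T=\sum_{t<T}\Delta_t$, and $\tau_T=\sum_{t<T}\beta/n_t$.

**Lemma 1** (Pathwise accounting)**.** *Under every rule, $\hat\tau_T=\tau_T+O(1)$ and*

$$\sum_{t<T}\frac{\beta a_t}{n_t}=U_T+O(1),\qquad\sum_{t<T}\frac{\beta b_t}{n_t}=\log n_T+O(1), \tag{8}$$

$$U_T\le Z(n_T)+O(1). \tag{9}$$

*Moreover, if $\nu_j/n_{j,T}<1/v$ for every $j$, then $U_T\ge Z(v)$.*

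*Proof.* We have $U_T=\sum_{t<T}a_t\Delta_t$. By Eq. (7) and (F2), the three martingales with increments

$$\Delta_t-\beta/n_t,\qquad a_t(\Delta_t-\beta/n_t),\qquad (C_t-\beta b_t)/n_t$$

converge. Also $\sum_{t<T}C_t/n_t=\sum_{k<K_T}(N+k)^{-1}=\log n_T+O(1)$. This proves the claim about $\hat\tau_T$ and Eq. (8).

Let $e_{j,k}$ be $w_j+k$ times the length of $[0,u_{j,T}]\cap[B_{j,k},B_{j,k+1})$. Then $0\le e_{j,k}\le E_{j,k}$, and

$$U_T=\sum_{j,k}y_{j,k}e_{j,k},\qquad\sum_{j,k}e_{j,k}=\sum_{t<T}n_tb_t\Delta_t.$$

The variables $n_tb_t\Delta_t$ are bounded by $c_\beta$ and have the same conditional means as $C_t$. Applying (F1) to both sequences gives $\sum_{j,k}e_{j,k}=O(n_T)$. The terms with $y_{j,k}<1/n_T$ therefore contribute $O(1)$ to $U_T$. The others contribute at most $Z(n_T)$, proving Eq. (9).

Under the last hypothesis, $y_{j,k}\ge1/v$ implies $w_j+k<n_{j,T}$. For each such pair, $e_{j,k}=E_{j,k}$, so $U_T\ge Z(v)$. □

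In particular, for each fixed $r$,

$$P_T(r):=\sum_{t<T}\frac{\beta(ra_t-b_t)}{n_t}=rU_T-\log n_T+O(1), \tag{10}$$

and $P_T(R)=\sum_{t<T}\gamma_t/n_t$.

# B Proofs for the Criterion

### B.1 Proof of Thm. 1(b)

Since $Z$ is nondecreasing and $(S_R)$ fails, $Z(v)$ is finite for every $v$.

On $\{K_\infty<\infty\}$, the weight $n_T$ is bounded. Eq. (9) then bounds $U_T$, and Eq. (8) gives $\sum_t(a_t+b_t)<\infty$. Thus $\Gamma_T$ converges, and $M_\infty<\infty$ by (F1).

On $\{K_\infty=\infty\}$, the weight visits every value $N+k$. Choose $v_i\to\infty$ with $RZ(v_i)-\log v_i\to-\infty$, and choose $T_i$ with $n_{T_i}\in(v_i-1,v_i]$. Eqs. (9) and (10) give

$$P_{T_i}(R)\le RZ(v_i)-\log(v_i-1)+O(1)\longrightarrow-\infty.$$

Hence $\sum_t(\gamma_t)_-/n_t=\infty$, which is the first part of Eq. (2). If $\Gamma_T$ were bounded below, (F3) would bound $P_T(R)$ below. This proves the second part. □

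### B.2 Proof of Thm. 1(a)

We prove the statement for the balancing rule with any $r\in(0,R]$ for which $(S_r)$ holds.

Between copies, the acceptance probabilities are constant and $b_t>0$. The next copy thus arrives after a finite geometric wait. It follows that $n_T\to\infty$ and that every dilution phase ends.

Suppose there are infinitely many phases. A round outside a phase adds $\beta\xi_tb_t/n_t\le\beta b_t/n_t^{5/4}$ to $P_T(r)$. These contributions have a finite sum by (F2). A round inside a phase adds $-(1-r)\beta/n_t$. Over each complete phase, $\sum C_t/n_t\ge\log2$. Applying (F1) to $C_t/n_t$ restricted to dilution rounds shows that the sum of $\beta/n_t$ over those rounds diverges. Therefore $P_T(r)\to-\infty$.

At the start $T$ of any phase, however, $\nu_j/n_{j,T}<2/(rn_T)$ for every $j$. Lem. 1 and Eq. (10) give

$$P_T(r)\ge rZ(rn_T/2)-\log(rn_T/2)+O(1).$$

By $(S_r)$, the right side is bounded below along these times. This is a contradiction.

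There are thus finitely many phases. After the last one,

$$\gamma_t\ge\beta(ra_t-b_t)=\beta\xi_tb_t>0.$$

Finally, (F1) gives

$$\sum_{t<T}\beta\xi_tb_t\sim\sum_{t<T}\xi_tC_t\sim\tfrac43n_T^{3/4}\longrightarrow\infty. \tag{11}$$

Hence $\Gamma_T\to\infty$. □

### B.3 Proof of Cor. 1

Let $Z_1$ be the part of $Z$ with $k\ge1$. Its yields are square-summable, since $y_{j,k}\le\nu_j/k$. List the positive ones in decreasing order. The corresponding series of independent terms $y_{j,k}(E_{j,k}-1)$ converges, so $Z_1(v)=\mathbb EZ_1(v)+O(1)$.

For $w\in(0,N]$ and $X\ge0$, comparison with an integral gives

$$\log_+X-\log(N+1)\le\sum_{k\ge1:\,w+k\le X}\frac1{w+k}\le1+\log_+X.$$

Take $w=w_j$ and $X=v\nu_j$, multiply by $\nu_j$, and sum. This yields

$$\mathbb EZ_1(v)=\sum_j\nu_j\log_+(v\nu_j)+O(1)=\log v-\mathcal H(v)+O(1).$$

Put $\hat\Lambda(v)=\sum_{j:L_j\ge1/v}L_jE_{j,0}$. Since $y_{j,0}=L_j/N$ and $|\mathcal H(Nv)-\mathcal H(v)|\le|\log N|$, for every $r\in(0,1)$ we obtain

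$$rZ(Nv)-\log(Nv)=\frac rN\hat\Lambda(v)-r\mathcal H(v)-(1-r)\log v+O(1). \tag{12}$$

Dominated convergence gives $\mathcal H(v)=o(\log v)$. We claim that $\liminf\hat\Lambda(v)/\log v=\mathcal L$. There are three cases.

- If $\Lambda(v)=\infty$ for some $v$, infinitely many $L_j$ are at least $1/v$. Then $\hat\Lambda(v)=\infty$ as well.
- If $\sum_jL_j<\infty$, both $\Lambda$ and $\hat\Lambda$ are bounded.
- Otherwise, list the positive ratios in decreasing order as $L_{(i)}$, with partial sums $\Sigma_i\to\infty$. Then $\sum_iL_{(i)}^2/\Sigma_i^2\le L_{(1)}\sum_iL_{(i)}/\Sigma_i^2<\infty$. Convergence of the centered series and Kronecker's lemma give $\hat\Lambda(v)\sim\Lambda(v)$.

After division by $\log v$, Eq. (12) therefore has lower limit $r\mathcal L/N-(1-r)$. So $(S_r)$ holds when $N<r\mathcal L/(1-r)$ and fails when $N>r\mathcal L/(1-r)$.

If $\sum_jL_j^2<\infty$, the centered series converges without normalization. Then $\hat\Lambda=\Lambda+O(1)$, and Eq. (12) gives Eq. (4). □

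### B.4 Proof of Cor. 2

By App. B.3, $(S_{R_0})$ holds, so App. B.2 applies with $r=R_0$.

A beneficial acceptance multiplies the odds $x/(1-x)$ by $1+g/(1-gx)\ge1+g$. A harmful acceptance multiplies them by $1-h/(1+hx)\ge1-h$. Let $I_t^+$ indicate a beneficial acceptance, and put $\lambda=-\log(1-h)$. The log-odds increment is at least

$$X_t=I_t^+\log(1+g)-\lambda C_t,\qquad\text{where}\quad\mathbb E_tX_t=\lambda\beta(R_0a_t-b_t).$$

By Eq. (11), the conditional means sum to $(\tfrac43\lambda+o(1))n_T^{3/4}$.

In every round $a_t\le2b_t/R_0$, so $\mathbb E_tX_t^2$ is at most a constant times $b_t$. By (F2), the series $\sum_t(X_t-\mathbb E_tX_t)/n_t^{2/3}$ converges. Kronecker's lemma shows that the centered sum is $o(n_T^{2/3})$. The log-odds thus tend to $+\infty$. □

# C Proofs for the Rates

Define

$$\hat m(u)=\sum_j\nu_j\mathbf 1\{B_{j,1}>u\},\qquad F(u)=\int_0^u\hat m(z)\,dz=\sum_j\nu_j\min(u,B_{j,1}).$$

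Then $\mathbb E\hat m(u)=m(u)$. Since $N\le n_t\le N+t$, we have $\tau_T\to\infty$ and $\tau_T\le\beta T/N$.

### C.1 A Bound for Every Rule

**Lemma 2** (Cost of maintaining a rate)**.** *Almost surely, every sequence $(\rho_t)$ with $\Gamma_T\ge\beta\sum_{t<T}\rho_t$ for all large $T$ satisfies*

$$\sum_{t<T}\rho_t(\tau_{t+1}-\tau_t)\le RF(\tau_T)-(1-R)\log(T/\tau_T)+O(1). \tag{13}$$

*Proof.* Each clock satisfies both $u_{j,T}\le\hat\tau_T$ and $u_{j,T}\le B_{j,K_T+1}$. Hence

$$u_{j,T}\le\min(\hat\tau_T,B_{j,1})+\sum_{k=1}^{K_T}\frac{E_{j,k}}k.$$

The averages $\bar E_k=\sum_j\nu_jE_{j,k}$ are independent, with mean one and variance at most one. Therefore $\sum_k(\bar E_k-1)/k$ converges. Since $F$ is 1-Lipschitz and $\hat\tau_T=\tau_T+O(1)$,

$$U_T\le F(\tau_T)+\log n_T+O(1).$$

Eq. (10) and the inequality $n_T\ge\beta T/\tau_T$ now bound $P_T(R)$ by the right side of Eq. (13). Apply (F3) to $f_T=\Gamma_T-\beta\sum_{t<T}\rho_t$, which is bounded below. It shows that the left side of Eq. (13) is at most $P_T(R)+O(1)$. □

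*Proof of Thm. 2.* If $\liminf\Gamma_T/T>0$, Lem. 2 applies with a constant $\rho_t=\rho>0$. As $T/\tau_T\ge N/\beta$, it gives $\rho\tau_T\le RF(\tau_T)+O(1)$. Every $B_{j,1}$ is finite, so $\hat m(u)\to0$ and $F(u)=o(u)$. This contradicts $\tau_T\to\infty$. □

### C.2 Uncopied Outputs

The next lemma is a routine variant of the occupancy strong laws of Karlin (1967).

**Lemma 3** (Concentration of the uncopied mass)**.** *Suppose $m(u)\sim cu^{-\alpha}$ and $\sum_j\nu_j^2e^{-w_ju}=O(u^{-2\alpha-\delta})$, with $c,\alpha,\delta>0$. Then $\hat m(u)\sim cu^{-\alpha}$ almost surely.*

*Proof.* Independence gives $\operatorname{Var}\hat m(u)/m(u)^2=O(u^{-\delta})$. Chebyshev's inequality and Borel–Cantelli give $\hat m/m\to1$ along $u=(1+1/l)^i$, for every integer $l\ge1$. Interpolate using monotonicity of $\hat m$, and let $l\to\infty$. □

Under a novelty rule, an uncopied output's clock has always run at full speed. The uncopied outputs at round $t$ are therefore exactly those with $B_{j,1}>\hat\tau_t$. Writing $\hat w(u)=\sum_jw_j\mathbf 1\{B_{j,1}>u\}\le N$, we obtain

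$$b_t=\epsilon_t+(1-\epsilon_t)\frac{\hat w(\hat\tau_t)}{n_t},\qquad \frac{\gamma_t}\beta=(1-\epsilon_t)\Big\{R\hat m(\hat\tau_t)-\frac{\hat w(\hat\tau_t)}{n_t}\Big\}-(1-R)\epsilon_t. \tag{14}$$

### C.3 Proof of Thm. 3

Let $\bar\ell=\sup_j\nu_j/w_j<\infty$. Since $we^{-wu/2}\le1/u$,

$$\sum_j\nu_j^2e^{-w_ju}\le\bar\ell\,m(u/2)/u.$$

Lem. 3 applies with $\alpha=1-1/\zeta$ and $\delta=1/\zeta$. Thus $\hat m(u)\sim cu^{1/\zeta-1}$ and $F(u)\sim c\zeta u^{1/\zeta}$. Put $\rho_t=\log^{1-\zeta}(t+2)$, so that $\sum_{t<T}\rho_t\sim T\rho_T$.

Differentiation shows that

$$\max_{z>0}\frac{Rc\zeta z-(1-R)}{\zeta z^\zeta}=\kappa,\qquad\text{attained at }z_*=\frac{1-R}{(\zeta-1)Rc}. \tag{15}$$

At this point, $Rcz_*^{1-\zeta}=\zeta\kappa$ and $\eta=1/(\zeta z_*^\zeta)$.

**The bound for every rule.** Suppose the lower limit in Eq. (6) exceeds some $\kappa'>\kappa$. Apply Lem. 2 to $\kappa'\rho_t$, and absorb $\log\tau_T+O(1)$ into $o(\tau_T^{1/\zeta})$. Summation by parts gives

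$$\kappa'\Big\{\rho_T\tau_T+\sum_{t=1}^T(\rho_{t-1}-\rho_t)\tau_t\Big\}\le(Rc\zeta+o(1))\tau_T^{1/\zeta}-(1-R)\log T. \tag{16}$$

Let $z_T=\tau_T^{1/\zeta}/\log T$. Keeping only the first term on the left shows that $z_T$ is bounded, because $\zeta>1$. Nonnegativity of the left side gives $z:=\liminf z_T\ge(1-R)/(Rc\zeta)>0$.

We have $\tau_t\ge(z^\zeta-o(1))\log^\zeta t$ and $\rho_{t-1}-\rho_t\sim(\zeta-1)/(t\log^\zeta t)$. The expression in braces is therefore at least $(\zeta z^\zeta-o(1))\log T$. Divide Eq. (16) by $\log T$ and pass to a subsequence on which $z_T\to z$. The result is

$$\kappa'\zeta z^\zeta\le Rc\zeta z-(1-R),$$

which contradicts Eq. (15).

**Attainment.** Since $b_t\ge\epsilon_t$, (F1) gives $n_T\ge(1-o(1))\beta\eta T\rho_T$. Hence $N/n_t=o(\epsilon_t)$, and Eq. (14) gives $b_t\sim\epsilon_t$. Using (F1) again,

$$n_T\sim\beta\eta T\rho_T,\qquad\hat\tau_T\sim\tau_T\sim\frac{\log^\zeta T}{\eta\zeta}=z_*^\zeta\log^\zeta T.$$

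It follows that $R\hat m(\hat\tau_t)\sim\zeta\kappa\rho_t$, while $(1-R)\epsilon_t\sim(\zeta-1)\kappa\rho_t$. Eq. (14) yields $\gamma_t\sim\beta\kappa\rho_t$. □

### C.4 Proof of Prop. 1

Rescaling $j$ by $\sqrt u$ and using dominated convergence gives

$$u\,m(u)\longrightarrow\int_0^\infty4z^{-3}e^{-N/z^2}\,dz=\frac2N.$$

Use $\nu_j^2\le16j^{-6}$, $w_j\ge N/(2j^2)$, and $e^{-z}\le\min(1,6z^{-3})$. Splitting the sum at $j=\sqrt u$ gives $\sum_j\nu_j^2e^{-w_ju}=O(u^{-5/2})$. By Lem. 3,

$$\hat m(u)\sim\frac2{Nu},\qquad F(u)\sim\frac2N\log u.$$

**Part (a).** If $\liminf\Gamma_T/T^\theta>0$, apply Lem. 2 with $\rho_t=\rho(t+1)^{\theta-1}$ for a small $\rho>0$. This gives

$$\rho T^{\theta-1}\tau_T+(1-R)\log T\le\Big(\frac{2R}N+1-R+o(1)\Big)\log\tau_T.$$

The right side is $O(\log T)$, so the first term forces $\tau_T\le T^{1-\theta+o(1)}$. The second term then forces $1-R\le(2R/N+1-R)(1-\theta)$. This is equivalent to $\theta\le\theta_*$, a contradiction.

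**Part (b).** Let $J(u)=\#\{j:B_{j,1}\le u\}$. We have

$$\mathbb EJ(u)\le\sum_j\min(1,w_ju)=O(u^{1/2}),\qquad\mathbb E\hat w(u)\le\sum_j\min(w_j,1/u)=O(u^{-1/2}).$$

Markov's inequality, Borel–Cantelli along $u=2^i$, and monotonicity give $J(u)\le u^{1/2+o(1)}$ and $\hat w(u)\le u^{-1/2+o(1)}$.

Since $b_t\ge\epsilon_t$, (F1) gives $n_T\ge(1-o(1))\beta T^\theta/\theta$. Consequently $\hat\tau_T=O(T^{1-\theta})$. The number of first copies is

$$J(\hat\tau_T)\le T^{(1-\theta)/2+o(1)}=o(T^\theta),$$

because $\theta>1/3$. A copy of an already copied output has conditional probability at most $\beta\epsilon_t$. Hence (F1) gives

$$n_T\sim\frac{\beta T^\theta}\theta,\qquad\hat\tau_T\sim\frac\theta{1-\theta}T^{1-\theta}.$$

Using $\theta>1/3$ once more, $\hat w(\hat\tau_t)/n_t\le t^{-(1+\theta)/2+o(1)}=o(t^{\theta-1})$. Eq. (14) now gives

$$\frac{\gamma_t}{t^{\theta-1}}\longrightarrow c_\theta=\beta\Big\{\frac{2R}N\cdot\frac{1-\theta}\theta-(1-R)\Big\}.$$

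This constant is positive exactly when $\theta<\theta_*$. □
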